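\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Interaction Hard Thresholding:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interaction Hard Thresholding (IntHT), due to Yang, Shen and Sanghavi, fits a sparse quadratic model without forming its $p^2$-dimensional gradient. Their main theorem says that the expected squared error falls geometrically to a noise floor, although the large gradient entries are located only approximately.

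We give a short, self-contained proof. It rests on one counting inequality for a thresholding step that retains some entries that are too small. This inequality replaces both the tight bound for exact hard thresholding and the comparison of IntHT with an exact iterate. We obtain the same rate and a smaller floor: the term that is linear in the detection level of the sketch disappears. We also show that a maximum and an expectation in the printed definition of the noise term must be interchanged for the theorem to be true.
\end{abstract}

\section{Introduction}

A linear model explains a response $y$ by the features $x\in\mathbb{R}^p$ one at a time. A \textbf{quadratic model} $y\sim x^\top\Theta x$ also uses their pairwise products, and so has $p^2$ coefficients. Even if few of these are non-zero, iterative hard thresholding (IHT) \cite{BD} must handle a gradient with $p^2$ entries. The algorithm IntHT of Yang, Shen and Sanghavi \cite{YSS} avoids this. A sketch locates the leading gradient entries above a level $\Delta$, and the update is confined to the reported positions and the current support.

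The \textbf{original analysis} passes through the iterate that exact IHT would have produced. It bounds the error of that iterate by the inequality of Shen and Li \cite{SL}. It then shows that the top $2k$ gradient entries and the current support determine this iterate, estimates its distance from the true iterate, and combines the two errors. A separate calculation treats rounds in which the sketch fails. These steps are Lemma~9, Corollaries 11--13 and Appendix~E.3 of \cite{YSS}, in the arXiv numbering.

\textbf{In this paper} we bound the error of the true iterate directly.

\subsection{Main Contributions}

The problem is to estimate a $K$-sparse matrix $\Ts$ from the loss
\[
F_n(\Theta)=\frac1n\sum_{i=0}^{n-1} f(x_i^\top\Theta x_i,\,y_i).
\]
We prove the main result of \cite{YSS} (Theorem~4 there) as \textbf{Theorem~\ref{thm:main}}. The proof has three parts.

\begin{itemize}[leftmargin=2em]
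\item[\textbf{(1)}] The tight bound for hard thresholding does not need the retained entries to be the $k$ largest. If $k-r$ of them are at least as large as the largest discarded magnitude $\tau$, it holds with an extra term $(\nu-1)r\tau^2$, where $\nu$ is the constant of Shen and Li. This is \textbf{Lemma~\ref{lem:count}}. Its proof is a count followed by Young's inequality.
\item[\textbf{(2)}] The lemma applies to the IntHT update whether the sketch succeeds or fails (\textbf{Theorem~\ref{thm:round}}). There is no exact iterate, and hence no cross term between two errors. The cost of approximation drops from $4\sqrt{kk_\Delta}\,\eta\omega\Delta+2k_\Delta\eta^2\Delta^2$ to $(\nu-1)k_\Delta\eta^2\Delta^2$, where $\nu-1<2$. The symbols are defined in Sections~\ref{sec:alg} and~\ref{sec:theory}.
\item[\textbf{(3)}] Both bounds hold for each individual batch and have the same main term. We therefore average over the batch once, and never condition its distribution on the success of the sketch.
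\end{itemize}

The guarantee for the sketch is also proved in full (\textbf{Theorem~\ref{thm:sketch}}). The only outside facts used in the proofs are the inequalities of Cauchy--Schwarz, Young, Markov and Hoeffding.

\paragraph{Notation} We write $[n]=\{0,\dots,n-1\}$. Matrices are $p\times p$, with entries indexed by $u,v\in[p]^2$. The Frobenius norm and inner product are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$, and $\norm{\cdot}_\infty$ is the largest magnitude of an entry. For a set $U$ of indices, $A_U$ agrees with $A$ on $U$ and is zero elsewhere. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. The mean loss on a batch $\B$ is $f_\B$, and $S^\star=\supp\Ts$. Throughout, $1\le K\le k\le p^2/2$.

\section{Related Work}

\textbf{Bounds for hard thresholding} Jain, Tewari and Kar \cite{JTK} showed the benefit of thresholding at a level $k$ above the true sparsity $K$. Li et al.\ \cite{Li} and Shen and Li \cite{SL} bounded the expansion of $\mathcal H_k$, the latter with the sharp constant $\nu$. Liu and Barber \cite{LB} obtained a related sharp inequality through their notion of relative concavity. The closest earlier argument is that of Shen and Li. The case $r=0$ of Lemma~\ref{lem:count} is the dimension-free form of their theorem, and the idea of charging discarded true coordinates to retained false ones comes from their proof. Young's inequality takes the place of their optimization of a ratio. What we add is the deficit $r$ and its use for IntHT.

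\medskip\noindent
\textbf{Stochastic and inexact IHT} Nguyen, Needell and Woolf \cite{NNW} analyze stochastic IHT with projections that are accurate up to a multiplicative factor. Nittala et al.\ \cite{NGJB} restrict the gradient to the current support and its largest other entries, and assume that the result is accurate in mean square. These results have different hypotheses and conclusions from the theorem of \cite{YSS}, for which we know no proof besides the original. Our estimate of the gradient step is the standard one, as in \cite{YSS}, and the expansion that handles a failed sketch is also taken from there.

\medskip\noindent
\textbf{Sketching matrix products} The sketch is Pagh's compressed matrix multiplication \cite{Pagh}, which builds on Count Sketch \cite{CCF}. Our proof of Theorem~\ref{thm:sketch} is his argument with explicit constants, and we claim no novelty for it.

\section{Interaction Hard Thresholding}\label{sec:alg}

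The algorithm has a step size $\eta>0$, a sparsity level $k$ and a batch size $m$. It starts from $\Theta^0=0$. Round $t$ uses fresh randomness and proceeds as follows.

\begin{enumerate}
\item Draw a uniformly random batch $\B\subseteq[n]$ of size $m$. Let $G=\nabla f_\B(\Theta^t)$.
\item Run Approximate Top Elements Extraction (ATEE) on $G$ to get an index set $\widetilde\Lambda$.
\item Put $S=\widetilde\Lambda\cup\supp\Theta^t$ and $\Theta^{t+1}=\mathcal H_k(\Theta^t-\eta G_S)$.
\end{enumerate}

ATEE is described in Appendix~\ref{app:atee}. It uses $b$ buckets, $d$ repetitions, a detection level $\Delta>0$, and a binary code that corrects a fraction $\delta$ of errors.

To define its target, fix $2k$ entries of $G$ of largest magnitude. Let $\Lambda$ index those among them whose magnitude exceeds $\Delta$, and put
\[
r=2k-|\Lambda|.
\]
ATEE \emph{succeeds} if $\Lambda\subseteq\widetilde\Lambda$. The definition of $\Lambda$ gives two facts about any $v\notin\Lambda$:
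\begin{equation}\label{eq:order}
|G_v|\le |G_u|\ \text{ for all }u\in\Lambda,
\qquad\text{and}\qquad
|G_v|\le\Delta\ \text{ if } r>0 .
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Preliminaries}

\begin{assumption}[Boundedness]\label{as:bound}
The target $\Ts$ is $K$-sparse and $\norm{\Ts}_\infty\le\omega$. Every iterate satisfies $\norm{\Theta^t-\Ts}\le2\sqrt k\,\omega$.
\end{assumption}

The last condition follows from $\norm{\Theta^t}_\infty\le\omega$, which \cite{YSS} assumes in Lemma~2 and Appendix~E.3. It cannot simply be dropped (Appendix~\ref{app:examples}).

\begin{assumption}[Restricted convexity and smoothness]\label{as:land}
There are constants $0\le\alpha\le L$ such that, for every iterate $\Theta$ and every batch $\B$ of size $m$,
\begin{align*}
\ip{\Theta-\Ts}{\nabla F_n(\Theta)-\nabla F_n(\Ts)}&\ge\alpha\norm{\Theta-\Ts}^2,\\
\norm{\nabla f_\B(\Theta)-\nabla f_\B(\Ts)}&\le L\norm{\Theta-\Ts}.
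\end{align*}
\end{assumption}

Since $\Theta-\Ts$ is $2k$-sparse, this follows from Assumption~2 of \cite{YSS} with $\alpha=\alpha_{2k}$ and $L=L_{2k}$. For the first line, add the restricted strong convexity inequality to the one with its arguments exchanged. The bound $\alpha_{2k}\le L_{2k}$ holds because $\nabla F_n$ is an average of batch gradients.

\subsection{Main Results}

The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Analysis of ATEE} The first result bounds the probability of failure.

\begin{theorem}[Success of ATEE, after \cite{Pagh}]\label{thm:sketch}
Fix $G$ and $c\ge1$. If $b\Delta^2\ge(24/\delta)\norm G^2$ and $d\ge18\log(2ck)$, then ATEE succeeds with probability at least $1-1/c$.
\end{theorem}

The choices in \cite{YSS} are $b\Delta^2\ge432\norm G^2$ and $d\ge48\log(2ck)$, computed there with $\delta=1/3$. They meet our conditions for every $\delta\ge1/18$.

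\paragraph{Convergence of IntHT} The next statement is deterministic and uses no property of the loss.

\begin{theorem}[Error after one round]\label{thm:round}
Consider a round that takes $\Theta$ to $\Theta^+$, and let $D=\Theta-\Ts$. There is a set $\Omega\supseteq\supp D$ with $|\Omega|\le2k+K$ for which the excess
\[
X=\norm{\Theta^+-\Ts}^2-\nu\norm{D-\eta G_\Omega}^2,
\qquad \nu=1+\frac{\rho+\sqrt{(4+\rho)\rho}}2,\quad \rho=\frac Kk,
\]
satisfies
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X\le(\nu-1)\,r\,\eta^2\Delta^2$ if ATEE succeeds;
\item $X\le2\nu\eta\norm D\,\norm{G_{S^\star}}$ whatever ATEE returns.
\end{enumerate}
\end{theorem}

For the main theorem, write $N=\nabla f_\B(\Ts)$ and $\bar N=\nabla F_n(\Ts)$. Let $k_\Delta$ be an upper bound for $r$ in every round. A bound for $\E r$ is enough, and $k_\Delta=2k$ is always allowed. The rates and noise terms are
\begin{gather*}
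\kappa_1=\nu(1-2\eta\alpha+2\eta^2L^2),\qquad
\kappa_2=\kappa_1+2\nu\eta L,\qquad
\kappa=\kappa_1+\frac{\kappa_2-\kappa_1}{c},\\
\sigma_{GD}^2=\E_\B\max_{|\Omega|\le2k+K}\Big[4\nu\eta\sqrt k\,\omega\norm{\bar N_\Omega}+2\nu\eta^2\norm{N_\Omega}^2\Big],\\
\sigma_{Fail|GD}^2=\max_{|\Omega|\le2k+K}4\nu\eta\sqrt k\,\omega\,\E_\B\norm{N_\Omega},\qquad
\sigma_{\Delta|GD}^2=4\sqrt{kk_\Delta}\,\eta\omega\Delta+2k_\Delta\eta^2\Delta^2,\\
\sigma_1^2=\sigma_{GD}^2+\sigma_{\Delta|GD}^2,\qquad
\sigma_2^2=\sigma_{GD}^2+\sigma_{Fail|GD}^2 .
\end{gather*}

\begin{remark}
These are the quantities of \cite{YSS}, with a missing square restored in $\sigma_2^2$ and one further correction. There, $\sigma_{GD}^2$ is printed with the maximum outside $\E_\B$. The set $\Omega$ in the original proof contains the support of the next iterate and so depends on the batch. That argument therefore also leads to the order written above, which is the order used in \cite{NNW}. The two orders agree for noiseless data and for full batches. In general the theorem is false with the printed order (Appendix~\ref{app:examples}).
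\end{remark}

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumptions~\ref{as:bound} and~\ref{as:land} hold, and that the conditions of Theorem~\ref{thm:sketch} hold in every round. Then $e_t=\E\norm{\Theta^t-\Ts}^2$ satisfies
\begin{equation}\label{eq:rec}
e_{t+1}\le\kappa e_t+\sigma_{GD}^2+\Big(1-\frac1c\Big)(\nu-1)k_\Delta\eta^2\Delta^2+\frac1c\,\sigma_{Fail|GD}^2 .
\end{equation}
In particular, if $\kappa<1$, then for all $t\ge0$
\begin{equation}\label{eq:main}
e_t\le\kappa^t\norm{\Theta^0-\Ts}^2+(\kappa^t-1)\frac{\sigma_1^2}{\kappa_1-1}
+\frac{\kappa_2-1}{c-c\kappa_1+\kappa_1-\kappa_2}
\Big(\frac{\sigma_2^2}{\kappa_2-1}-\frac{\sigma_1^2}{\kappa_1-1}\Big).
\end{equation}
This remains true when $\sigma_{\Delta|GD}^2$ is replaced by the smaller quantity $(\nu-1)k_\Delta\eta^2\Delta^2$.
\end{theorem}

Inequality \eqref{eq:main} is the bound of \cite{YSS}, and $\kappa<1$ is its range of linear convergence. Nothing is lost outside that range. The proof gives \eqref{eq:main} whenever its last term is defined and non-negative, and when that term is negative \eqref{eq:main} fails at $t=0$.

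\appendix

\section{Details of ATEE}\label{app:atee}

Let $C:[p]\to\{0,1\}^l$ be a code whose decoder corrects up to $\delta l$ errors. Give the index $u=(i,j)$ the word $w(u)=(C(i),C(j))\in\{0,1\}^{2l}$.

One repetition draws $h_1,h_2:[p]\to[b]$ and $s_1,s_2:[p]\to\{\pm1\}$. These four functions are independent, and each has uniform, pairwise independent values. Put $h(u)=h_1(i)+h_2(j)\bmod b$ and $s(u)=s_1(i)s_2(j)$, and form the table
\[
Y[z,q]=\sum_{u:\,h(u)=q}s(u)\,w_z(u)\,G_u,\qquad z\in[2l],\ q\in[b].
\]
The signs may also be redrawn for each $z$, which does not affect the proof. For each bucket $q$, the bits $\mathbf 1\{|Y[z,q]|>\Delta/2\}$ form a word of length $2l$. Its two halves are decoded, and the resulting index is reported. The output $\widetilde\Lambda$ consists of the indices reported at least $d/2$ times in $d$ independent repetitions.

The absolute value in the bit test appears in \cite{Pagh} and in the analysis of \cite{YSS}, though not in the pseudocode of the latter. The table is computed from the batch by fast Fourier transforms, without forming $G$. This matters only for the running time.

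\section{Technical Lemma}

\begin{lemma}[Thresholding with a deficit]\label{lem:count}
Let $Z$ be a matrix, $T$ a set of indices, and $\tau,r\ge0$. Suppose that $|Z_u|\le\tau$ for every $u\notin T$, and that $|Z_u|\ge\tau$ for at least $k-r$ indices $u\in T$. Then
\[
\norm{Z_T-\Ts}^2\le\nu\norm{(Z-\Ts)_{T\cup S^\star}}^2+(\nu-1)\,r\tau^2 .
\]
\end{lemma}

\begin{proof}
Put $W=Z-\Ts$ and $M=S^\star\setminus T$. At most $K-|M|$ indices of $T$ lie in $S^\star$, and $W=Z$ on the others. Hence $\norm{W_T}^2\ge(k-r-K+|M|)\tau^2$. Since $|M|\le K\le k$, we have $|M|\le\rho(k-K+|M|)$, and so
\[
\norm{Z_M}^2\le|M|\tau^2\le\rho\big(\norm{W_T}^2+r\tau^2\big).
\]
The constant $\nu>1$ satisfies $(\nu-1)^2=\rho\nu$. Young's inequality for $\Ts_M=Z_M-W_M$ therefore gives
\[
\norm{\Ts_M}^2\le\nu\norm{W_M}^2+\frac{\nu}{\nu-1}\norm{Z_M}^2
\le\nu\norm{W_M}^2+(\nu-1)\big(\norm{W_T}^2+r\tau^2\big).
\]
Insert this in $\norm{Z_T-\Ts}^2=\norm{W_T}^2+\norm{\Ts_M}^2$.
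\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sketch}}

\begin{proof}
Fix $u\in\Lambda$ and one repetition. Write $Y[z,h(u)]=s(u)w_z(u)G_u+\xi_z$. Distinct indices have uncorrelated signs and share a bucket with probability $1/b$. Thus
\[
\E\,\xi_z^2\le\norm G^2/b\le\delta\Delta^2/24 .
\]
As $|G_u|>\Delta$, bit $z$ of bucket $h(u)$ can differ from $w_z(u)$ only if $|\xi_z|>\Delta/2$. By Markov's inequality this has probability at most $\delta/6$. The expected number of wrong bits among the $2l$ is then at most $\delta l/3$. So with probability at least $2/3$ there are at most $\delta l$ wrong bits, and $u$ is reported.

Hoeffding's inequality says that a sum of $d$ independent $\{0,1\}$ variables exceeds its mean by $\varepsilon d$ or more with probability at most $\exp(-2\varepsilon^2d)$. Taking $\varepsilon=1/6$, the probability that half or more of the repetitions miss $u$ is at most $\exp(-d/18)\le1/(2ck)$. Sum over the at most $2k$ indices in $\Lambda$.
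\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}
Let $Z=\Theta-\eta G$. Since $S\supseteq\supp\Theta$, we have $\Theta^+=\mathcal H_k(Z_S)=Z_T$, where $T\subseteq S$ indexes the $\min(k,|S|)$ entries of $Z$ of largest magnitude within $S$. Take $\Omega=T\cup\supp\Theta\cup S^\star$. Then $(Z-\Ts)_\Omega=D-\eta G_\Omega$.

(i) Choose $v\notin T$ maximizing $|Z_v|$, and put $\tau=|Z_v|$. If $v\in S$, then $T$ has $k$ entries of magnitude at least $\tau$, and Lemma~\ref{lem:count} with deficit $0$ gives $X\le0$.

If $v\notin S$, then $\tau=\eta|G_v|$, and $v\notin\Lambda$ because ATEE succeeded. By \eqref{eq:order}, every $u\in\Lambda\setminus\supp\Theta$ has $|Z_u|=\eta|G_u|\ge\tau$. These indices lie in $S$, and there are at least $(2k-r)-k$ of them. So $T$ also has at least $k-r$ entries of magnitude at least $\tau$. Lemma~\ref{lem:count} gives $X\le(\nu-1)r\tau^2$, and $r\tau^2\le r\eta^2\Delta^2$ by \eqref{eq:order}.

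(ii) Apply Lemma~\ref{lem:count} to $Z_S$, with $\tau$ its largest magnitude outside $T$. The extra term vanishes, because either $\tau=0$ or $T$ has $k$ entries of magnitude at least $\tau$. Hence
\[
X\le\nu\norm{D-\eta G_{\Omega\cap S}}^2-\nu\norm{D-\eta G_\Omega}^2
=2\nu\eta\ip{D}{G_{\Omega\setminus S}}-\nu\eta^2\norm{G_{\Omega\setminus S}}^2 .
\]
Since $\Omega\setminus S\subseteq S^\star$, Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Condition on $\Theta=\Theta^t$ and use the notation of Theorem~\ref{thm:round}. The assumptions give
\[
\norm D\le2\sqrt k\,\omega,\qquad
\E_\B\ip{D}{G-\bar N}\ge\alpha\norm D^2,\qquad
\norm{G_U}\le L\norm D+\norm{N_U}\ \text{ for every }U .
\]

\textbf{The main term.} Since $D$ is supported in $\Omega$,
\begin{align*}
\nu\norm{D-\eta G_\Omega}^2
&=\nu\norm D^2-2\nu\eta\ip D{G-\bar N}-2\nu\eta\ip D{\bar N_\Omega}+\nu\eta^2\norm{G_\Omega}^2\\
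&\le\nu(1+2\eta^2L^2)\norm D^2-2\nu\eta\ip D{G-\bar N}
+\Big[4\nu\eta\sqrt k\,\omega\norm{\bar N_\Omega}+2\nu\eta^2\norm{N_\Omega}^2\Big].
\end{align*}
The expectation of this is at most $\kappa_1\norm D^2+\sigma_{GD}^2$.

\textbf{The excess.} Let $X_1$ and $X_2$ be the right sides of (i) and (ii). Both are fixed once the batch is drawn. Over the randomness of ATEE, we have $X\le X_2$ always, and $X\le\min(X_1,X_2)$ with probability at least $1-1/c$. Therefore
\[
\E[X\mid\Theta,\B]\le\Big(1-\frac1c\Big)X_1+\frac1c X_2,
\qquad\text{where}\qquad
\E_\B X_2\le2\nu\eta L\norm D^2+\sigma_{Fail|GD}^2 .
\]
Add the two estimates, average over $\Theta$, and use $\E r\le k_\Delta$. This proves \eqref{eq:rec}.

\textbf{The recursion.} Put
\[
R_1=\frac{\sigma_1^2}{1-\kappa_1},\qquad
R_2=\frac{\sigma_2^2+(\kappa_2-1)R_1}{c(1-\kappa)} .
\]
The right side of \eqref{eq:main} is $\kappa^te_0+(1-\kappa^t)R_1+R_2$. As $\rho\le1$, we have $\nu-1<2$, so $\sigma_{\Delta|GD}^2\ge(\nu-1)k_\Delta\eta^2\Delta^2$. This is the only property of $\sigma_{\Delta|GD}^2$ that we use. It bounds the additive part of \eqref{eq:rec} by
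\[
\Big(1-\frac1c\Big)\sigma_1^2+\frac1c\sigma_2^2=(1-\kappa)(R_1+R_2).
\]
From $\alpha\le L$ we get $\kappa\ge\kappa_1>0$ and $\kappa_2>1$. By induction,
\[
e_t\le\kappa^te_0+(1-\kappa^t)(R_1+R_2).
\]
This implies \eqref{eq:main} whenever $R_2\ge0$. If $\kappa<1$, then $\kappa_1<1$, so $R_1\ge0$ and $R_2\ge0$.
\end{proof}

\section{Two Examples Concerning the Statement}\label{app:examples}

These examples are not used in the proof. In both, $f(a,y)=(a-y)^2/2$, $\Ts=0$, $K=1$, $k=20$ and $p=205$, so that $\nu=5/4$. The features are standard basis vectors $\mathbf e_j$, so all gradients and iterates are diagonal. We let $c\to\infty$ and $\Delta\to0$, with $b$ and $d$ as large as Theorem~\ref{thm:sketch} requires. For fixed $t$, the right side of \eqref{eq:main} tends to $(1-\kappa_1^t)\sigma_{GD}^2/(1-\kappa_1)$.

\paragraph{The maximum must be inside the expectation} Take the $2p$ samples $(\mathbf e_j,\pm1)$, with $m=2p-1$ and $\eta=p/2$. Each updated entry is a convex combination of its old value and the labels. The assumptions therefore hold with $\omega=1$, $\alpha=1/p$ and $L=2/m$, and then $\kappa_1<1$.

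Here $\bar N=0$ and $N=\pm\mathbf e_j\mathbf e_j^\top/m$, with $j$ uniform. A successful first round gives $\Theta^1=-\eta N$, so $e_1\to\eta^2/m^2$. With the maximum outside the expectation, the bound at $t=1$ would tend to
\[
2\nu\eta^2\max_{|\Omega|\le41}\E_\B\norm{N_\Omega}^2
=\frac52\cdot\frac{41}{205}\cdot\frac{\eta^2}{m^2}=\frac{\eta^2}{2m^2},
\]
which is too small. This limit does not depend on the value used for $\alpha$.

\paragraph{The iterates must be controlled} Take the $p$ samples $(\mathbf e_j,y_j)$ with $y_0=1$ and all other labels $0$. Use full batches, $\eta=p/4$, $\alpha=L=1/p$ and $\omega=0$. Every hypothesis of Theorem~\ref{thm:main} holds except the bound on the iterates. Now $\kappa_1=25/32$ and $\sigma_{GD}^2=5/32$, so the limiting bound is at most $5/7$. But $e_t$ tends to $(1-(3/4)^t)^2$, which exceeds $5/7$ for large $t$.

\end{document}
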